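\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\typ}{\mathcal{T}_{\epsilon}^{(n)}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\kDF}{\kappa_{\mathrm{DF}}}

\title{Joint Source-Channel Coding Beyond Decode-and-Forward\\
for the Multiple-Access Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless transmission of two correlated sources over a discrete memoryless
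multiple-access relay channel (MARC), with side information at the relay and at
the destination, is studied. A coding scheme is presented in which the relay
first computes a function of a source block, then uses it to assist the
transmission of that same block, and only afterwards decodes the block. The
resulting single-letter sufficient conditions also hold when the relay must
reconstruct the sources (the MABRC), and they contain the conditions of Murin,
Dabora and G\"und\"uz from 2012 and 2014.

The gain is unbounded. Let $M$ be the product of the input alphabet sizes. For
explicit sources and physically degraded channels, the scheme needs fewer
channel uses, by a factor of $(\log_2 M-2)/15$, than every decode-and-forward
(DF) code, that is, every code whose relay input is determined by side
information and by source letters already decoded. This order of growth is the
largest possible: over any MABRC, no code outperforms DF by more than a factor of
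$64(3+\ln M)$. For independent sources without side information, the supremum of
the gain over all MABRCs is exactly $2$, and the scheme approaches it.
\end{abstract}

\section{Introduction}

In the multiple-access relay channel (MARC), a relay assists two transmitters
that share one destination \cite{KGG}. When the relay also has to reconstruct
the sources, the model is known as the multiple-access broadcast relay channel
(MABRC). We consider lossless transmission of correlated sources over both
channels.

For the multiple-access channel (MAC), Cover, El Gamal and Salehi \cite{CES}
introduced the correlation preserving mapping (CPM), which makes each channel
input depend on a source letter. Their conditions are not necessary
\cite{Dueck}, and were enlarged by Padakandla \cite{Pad}. Murin, Dabora and
G\"und\"uz brought CPM to the MARC in \cite{MDG12,MDG13}. The scheme of
\cite[Thm.~1]{MDG12} uses CPM towards the relay and Slepian-Wolf (SW) coding
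towards the destination, and that of \cite[Thm.~2]{MDG12} exchanges these roles.
In \cite[Thm.~3]{MDG14} the same authors improved the first scheme by using CPM
towards both receivers. Conditions based on compress-and-forward, with
independent inputs, were obtained by Yassaee and Aref \cite{YA}.

The schemes of \cite{MDG12,MDG13,MDG14} are all of the decode-and-forward (DF)
type. This choice looks harmless for the MABRC, and for physically degraded
channels, because there the relay ends up knowing the sources anyway. With a
single transmitter DF is in fact optimal in both cases \cite{CEG,GE}. We show
that with two transmitters it can lose an arbitrarily large factor.

A relay can also decode a function of the data. Computing a sum with a common
linear code is due to K\"orner and Marton \cite{KM} and, over a MAC, to Nazer and
Gastpar \cite{NG}; it was applied to a relay serving two users in \cite{GSGPS}.
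The work closest to ours is that of Heidari, Shirani and Pradhan \cite{HSP} on
independent messages over a three-user MAC with feedback. There, the third user
decodes the sum of the other two messages and uses it to match its input to
theirs on a parallel channel. The channel in our examples is modeled on theirs.
Channels on which a little coordination brings a large gain also appear in
\cite{Dueck,NELH}.

\subsection*{Main Contributions}

We first bound the performance of all DF codes, with arbitrary encoders and block
lengths, on a family of deterministic channels. The bound therefore applies to
every sufficient condition that is proved with DF codes, whether single-letter or
multi-letter.

Next, we derive sufficient conditions for general MARCs and MABRCs
(Thm.~\ref{thm:main}) that are not subject to this bound. The relay obtains a
\emph{preview} $T$, a function of the two sources, one block before the sources
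are sent by CPM. An empty preview gives \cite[Thm.~1]{MDG12} and
\cite[Thm.~3]{MDG14}, and a complete preview gives \cite[Thm.~2]{MDG12}. The gain
comes from the previews in between. For a class of noisy channels and additively
correlated sources, the conditions are also necessary for the MABRC, up to
equality (Thm.~\ref{thm:gated}).

Finally, we determine how much \emph{any} code can gain over DF on a MABRC. The
largest gain is of order $\log M$, where $M$ is the product of the input alphabet
sizes (Thm.~\ref{thm:log}). For independent sources without side information its
supremum is $2$ (Thm.~\ref{thm:two}). The new scheme attains the order $\log M$
and approaches the factor $2$.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:sub} bounds DF
codes. Section~\ref{sec:scheme} presents the new scheme, and
Section~\ref{sec:gain} measures its gain. Remarks and conclusions follow in
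Sections~\ref{sec:disc} and~\ref{sec:conc}.

\section{Notations and System Model}\label{sec:model}

All alphabets are finite, and $\log$ is to base $2$. Boldface letters are
sequences of length $n$, and functions of letters act on sequences letter by
letter. We write $S=(S_1,S_2)$, $X=(X_1,X_2,X_3)$ and $\bar\imath=3-i$. The set
$\typ$ is the typical set of \cite[Ch.~2]{EK}; its members contain no letter of
probability zero.

The maximal correlation $\rho(U;V)$ is the largest correlation coefficient
between a function of $U$ and a function of $V$; it is $0$ if either variable is
constant. Applying functions to $U$ and $V$ cannot increase it. If the pairs
$(U_l,V_l)$ are independent, then $\rho(U^n;V^n)=\max_l\rho(U_l;V_l)$ \cite{Wit}.

The sources and the side information are i.i.d.\ with law $p(s_1,s_2,w_3,w)$. The
channel $p(y_3,y|x_1,x_2,x_3)$ is discrete and memoryless (DM), and
$M=|\mathcal X_1||\mathcal X_2||\mathcal X_3|$. In an $(n,N)$ code, transmitter
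$i$ maps $S_i^n$ to $X_i^N$. At time $t$ the relay sends a function $X_{3,t}$ of
$(Y_3^{t-1},W_3^n)$. The destination estimates $S^n$ from $(Y^N,W^n)$. In the
MABRC the relay also estimates $S^n$, from $(Y_3^N,W_3^n)$.

A rate $\kappa$ is \emph{achievable} if there are codes with $n\to\infty$,
$\limsup N/n\le\kappa$ and vanishing error probability. The sources can be
\emph{reliably transmitted} if $\kappa=1$ is achievable. Letting $N/n$ tend to
$1$ is the convention of \cite{YA}, and the block Markov construction of
\cite{MDG12} uses it as well. The \emph{$k$-fold channel} has $k$ uses of the
given channel as one use. Reliable transmission over it implies that $\kappa=k$
is achievable over the given channel.

\begin{definition}\label{def:DF}
A sequence of codes is \emph{DF} if, for each time $t$, there are fixed sets
$I_{1,t},I_{2,t}\subseteq\{1,\dots,n\}$ with the following property. From
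$(Y_3^{t-1},W_3^n)$ the relay forms an estimate $\tilde\Sigma_t$ of
\[
 \Sigma_t=\big((S_{1,l})_{l\in I_{1,t}},\,(S_{2,l})_{l\in I_{2,t}}\big),
\]
its input $X_{3,t}$ is a function of $(\tilde\Sigma_t,W_3^n)$, and
$\max_t\Pr(\tilde\Sigma_t\ne\Sigma_t)\to0$. The sequence is \emph{message
forwarding} if the same holds with
$\Sigma_t=(\mu_{1,t}(S_1^n),\mu_{2,t}(S_2^n))$, for arbitrary functions
$\mu_{i,t}$.
\end{definition}

The definition places no restriction on the transmitters or on the destination.
For the MABRC, $\kappa^*$ denotes the infimum of the achievable rates, and $\kDF$
the infimum of the rates achievable with DF codes.

We use the cut-set bounds \cite[Thms.~2 and~3]{MDG13}, \cite[Prop.~1]{YA}. If
$\kappa$ is achievable for the MABRC, then for some $p(x_1,x_2,x_3)$ and $i=1,2$,
\begin{equation}\label{eq:cut}
\begin{aligned}
H(S_i|S_{\bar\imath},W_3)&\le\kappa I(X_i;Y_3|X_{\bar\imath},X_3),&
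H(S|W_3)&\le\kappa I(X_1,X_2;Y_3|X_3),\\
H(S_i|S_{\bar\imath},W)&\le\kappa I(X_i,X_3;Y|X_{\bar\imath}),&
H(S|W)&\le\kappa I(X;Y).
\end{aligned}
\end{equation}
One input law serves all six inequalities. Indeed, Fano's inequality gives each
of them with the mutual information averaged over time, and each of these mutual
informations is concave in the input law. So any limit point of the time-averaged
input laws will do.

\section{Suboptimality of Decode-and-Forward for DM MARCs}\label{sec:sub}

The \emph{gated MARC} with parameters $m,r\ge1$ has inputs $X_i=(G_i,X_i')$,
$i=1,2$, and $X_3=(G_3,X_R)$, where $G_1,G_2,G_3\in\F_2^m$ and
$X_1',X_2'\in\F_2^r$. Its outputs are
\begin{equation}\label{eq:gated}
 Y_3=(Y_G,\;X_1'+X_2'+\Psi_3),\qquad
 Y=(Y_G,\;X_1'+X_2'+\Psi,\;Y_R),\qquad
 Y_G=\begin{cases}G_1,&G_1+G_2=G_3,\\0,&\text{otherwise.}\end{cases}
\end{equation}
The noise pair $(\Psi_3,\Psi)$ is independent of the inputs, and $Y_R$ is the
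output of an independent channel with input $X_R$ and capacity $C_R$. Thus the
channel consists of an adder, a relay-destination link, and a gate that opens
when the relay supplies the sum of the two gate inputs.

In the \emph{noiseless} gated MARC, $\Psi_3=\Psi=0$ and the link from $X_R$ to
$Y_R$ is absent. Then $Y=Y_3$, so the channel is deterministic and physically
degraded. Without side information, its MARC and MABRC versions coincide.

\begin{lemma}\label{lem:gate}
If $\rho(G_1;G_2+G_3)\le\rho$, then $H(Y_G)\le\rho m+3$.
\end{lemma}

\begin{proof}
Let $v_x=\sqrt{\Pr(G_1=x)\Pr(G_2+G_3=x)}$. By the Cauchy-Schwarz inequality,
$\sum_xv_x\le1$. Bounding the covariance of the indicators of $\{G_1=x\}$ and
$\{G_2+G_3=x\}$ gives
\[
 \Pr(Y_G=x)\le v_x^2+\rho v_x,\qquad x\ne0.
\]
The weights $\pi_x=\frac13(1\{x=0\}+v_x+2^{-m})$ sum to at most $1$, so
$H(Y_G)\le\mathbb E\log(1/\pi_{Y_G})$. Hence
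\[
 H(Y_G)\le\log3+\sum_{x\ne0}(v_x^2+\rho v_x)\min\Big\{\log\frac1{v_x},\,m\Big\}
 \le\log3+\sum_xv_x\Big(v_x\log\frac1{v_x}\Big)+\rho m .
\]
The claim follows since $v\log(1/v)<1$ on $[0,1]$.
\end{proof}

Maximal correlation was used in converses for the MAC by Kang and Ulukus
\cite{KU}. Here we apply it conditionally on what the relay has decoded.

\begin{proposition}\label{prop:DF}
Consider the noiseless gated MARC without side information, and any sources with
$\rho(S_1;S_2)\le\rho$. If DF codes achieve the rate $\kappa$, then
\begin{equation}\label{eq:DFbound}
 H(S)\le\kappa\,(r+\rho m+3).
\end{equation}
If $S_1$ and $S_2$ are independent, then \eqref{eq:DFbound} holds with $\rho=0$
for all message forwarding codes.
\end{proposition}

\begin{proof}
Since $Y=Y_3$, the estimate $\tilde\Sigma_t$ is a function of $Y^{t-1}$. Fano's
inequality gives
\[
 nH(S)\le H(Y^N)+o(n)\le\sum_{t=1}^NH(Y_t|\tilde\Sigma_t)+o(n).
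\]
Let $Y_t^*$ be the output at time $t$ when the relay uses $\Sigma_t$ in place of
$\tilde\Sigma_t$, and let $\Phi_t=1\{\tilde\Sigma_t\ne\Sigma_t\}$. When
$\Phi_t=0$ we have $(Y_t,\tilde\Sigma_t)=(Y_t^*,\Sigma_t)$. Therefore
\begin{align*}
 H(Y_t|\tilde\Sigma_t)
 &\le H(\Phi_t)+\Pr(\Phi_t=1)(m+r)+\Pr(\Phi_t=0)H(Y_t^*|\Sigma_t,\Phi_t=0)\\
 &\le H(Y_t^*|\Sigma_t)+o(1),
\end{align*}
uniformly in $t$.

Now condition on a value of $\Sigma_t$. The pairs $(S_{1,l},S_{2,l})$ remain
independent across $l$. Each of them either keeps its original law or has a
constant component. So the conditional maximal correlation of $S_1^n$ and $S_2^n$
is at most $\rho$. The relay input that produces $Y_t^*$ is constant, and
$G_{i,t}$ is a function of $S_i^n$ for $i=1,2$. Lemma~\ref{lem:gate} gives
$H(Y_t^*|\Sigma_t)\le r+\rho m+3$, which proves \eqref{eq:DFbound}.

Independent sources remain independent given
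$(\mu_{1,t}(S_1^n),\mu_{2,t}(S_2^n))$, so the same argument proves the last
claim.
\end{proof}

We now choose sources whose sum has a small entropy, although their maximal
correlation is small too. Fix $m\ge1$ and $r=1$. Take $q=2^\nu\ge3m^2$ and
$k=3\nu$, and identify $\F_2^{km}$ with $\F_q^{3m}$. Let $S_1$ be uniform on
$\F_q^{3m}$, let $\alpha,\beta$ be uniform on $\F_q$, all three independent, and
put
\begin{equation}\label{eq:source}
 S_2=S_1+Z,\qquad Z=(\alpha,\alpha\beta,\alpha\beta^2,\dots,\alpha\beta^{3m-1}).
\end{equation}
The law of $Z$ is a version of the small-bias construction of \cite{AGHP}.
Clearly $H(Z)\le2\nu<k$.

The characters $\chi_\lambda(z)=(-1)^{\mathrm{Tr}\sum_j\lambda_jz_j}$ form an
orthonormal basis under the uniform law, and
$\mathbb E[\chi_\lambda(S_2)|S_1]=\chi_\lambda(S_1)\,\mathbb E\chi_\lambda(Z)$.
Averaging first over $\alpha$, we get
\[
 \rho(S_1;S_2)=\max_{\lambda\ne0}|\mathbb E\chi_\lambda(Z)|
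 =\max_{\lambda\ne0}\Pr\Big(\sum_{j=0}^{3m-1}\lambda_j\beta^j=0\Big)
 \le\frac{3m-1}{q}\le\frac1m .
\]
Since $H(S)\ge km$, Proposition~\ref{prop:DF} yields
\begin{equation}\label{eq:DFex}
 \kDF\ge km/5 .
\end{equation}

Yet $k$ channel uses per source letter suffice. The first two coordinates of $Z$
determine $Z$. While letter $l$ is being sent, the transmitters feed the adder
with the first two coordinates of $S_{1,l+1}$ and $S_{2,l+1}$, which takes
$2\nu\le k$ uses. Both receivers thus learn $Z_{l+1}$. In the next $k$ uses the
gate inputs are $S_{1,l+1}$, $S_{2,l+1}$ and $Z_{l+1}$, so the gate delivers
$S_{1,l+1}$. The relay has helped to transmit a letter that it had not yet
decoded. The next section turns this into a scheme for arbitrary sources and
channels.

\section{Joint Source-Channel Coding with a Preview at the Relay}\label{sec:scheme}

The scheme is specified by a finite set $\J$ of \emph{layers}. Layer $j$ has a
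\emph{label} $L_j=\ell_j(S)$, a random \emph{code letter} $A_j$, and a
\emph{delay} $\tau_j\in\{-1,0,1\}$. It carries a codeword indexed by the label
sequence of a source block, $\tau_j$ blocks after that source block is sent by
CPM. The sets of early, on-time and late layers ($\tau_j=-1,0,1$) are $\J_-$,
$\J_0$ and $\J_+$. There are two kinds of layers.
\begin{itemize}
\item In an \emph{ordinary layer}, $\ell_j$ and the law of $A_j$ are arbitrary.
Transmitter $i$ holds $A_j$ if $L_j$ is a function of $S_i$.
\item In a \emph{sum layer}, $L_j=\ell_{j1}(S_1)+\ell_{j2}(S_2)$ in a vector
space over a prime field, and $A_j=D_{j1}+D_{j2}$. Here $D_{j1},D_{j2}$ are
independent and uniform on a vector space over the same field. Transmitter $i$
holds $D_{ji}$.
\end{itemize}
The code letters of different layers, including the $D_{ji}$, are mutually
independent, and independent of $(S,W_3,W)$. For $E\subseteq\J$ write
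$A_E=(A_j)_{j\in E}$, $L_E=(L_j)_{j\in E}$ and $E^c=\J\setminus E$. The
\emph{preview} is $T=L_{\J_-}$. Let $U_i$ be the collection of letters held by
transmitter $i$. The channel inputs are arbitrary functions of the form
\begin{equation}\label{eq:inputs}
 X_1=x_1(S_1,U_1),\qquad X_2=x_2(S_2,U_2),\qquad X_3=x_3(T,W_3,A_{\J_+}).
\end{equation}
Together with the channel, this defines a joint law of all the variables.

\begin{theorem}\label{thm:main}
Suppose that there are layers and input functions \eqref{eq:inputs} for which
\begin{align}
 H(T|L_{\J_-\setminus E},W_3)+H(S|T,L_{\J_0\setminus E},W_3)
 &<I(S,A_E;Y_3|T,L_{\J_0\setminus E},W_3,A_{E^c}),
 &&E\subseteq\J_-\cup\J_0,\label{eq:R}\\
 H(S|L_{E^c},W)&<I(S,A_E;Y|L_{E^c},W,A_{E^c}),&&E\subseteq\J,\label{eq:D}
\end{align}
where an inequality is required only if its left-hand side is positive. Then the
sources can be reliably transmitted over the DM MABRC with side information, and
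hence over the MARC.
\end{theorem}

\begin{proof}
Choose $\gamma>0$ such that every required inequality holds with a margin of at
least $\gamma$. We send $B$ source blocks $\bs_1,\dots,\bs_B$, each consisting of
$n$ source pairs, in the channel blocks $0,\dots,B+1$, each of length $n$. As in
\cite{Tuncel}, there is no explicit binning.

\subsubsection{Codebook construction}
Draw dummy blocks $(\bs_b,\bw_{3,b},\bw_b)$, $b\in\{-1,0,B+1,B+2\}$, from the
source law, and make them part of the code. For every layer $j$ and channel block
$b$, generate an independent codebook $\ba_{j,b}(\cdot)$ as follows.

For an ordinary layer, draw a word $\ba_{j,b}(\bl)$ with i.i.d.\ letters of law
$p(a_j)$, independently for each label sequence $\bl$. For a sum layer, draw a
matrix $\mathsf M$ and dithers $\bu_1,\bu_2$, independently and uniformly over
the field. When the sequence of values of $\ell_{ji}$ is $\bl_i$, transmitter $i$
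uses the word $\mathsf M\bl_i+\bu_i$ for $D_{ji}$. The two words add up to
\[
 \ba_{j,b}(\bl)=\mathsf M\bl+\bu_1+\bu_2,\qquad \bl=\bl_1+\bl_2 .
\]

\subsubsection{Encoding}
In channel block $b$, layer $j$ carries the word
$\ba_{j,b}(\ell_j(\bs_{b-\tau_j}))$. Transmitter $i$ applies $x_i$ to its own
part of $\bs_b$ and to the words it holds. The relay enters block $b$ with
estimates of $\bs_{b-1}$ and of $\bt_b=T(\bs_b)$. It forms the late words from
the first estimate, and applies $x_3$ to the second estimate, to $\bw_{3,b}$ and
to these words.

\subsubsection{Decoding}
Both decoders keep the dummy blocks at their known values. After block
$b\in\{0,\dots,B\}$, the relay estimates $(\bt_{b+1},\bs_b)$ by the unique pair
$(\bt',\bs')$ with
\[
 T(\bs')=\bt_b,\qquad(\bt',\bw_{3,b+1})\in\typ,\qquad
 (\bs',\bw_{3,b},\ba',\by_{3,b})\in\typ .
\]
Here $\ba'$ consists of the early words indexed by $\bt'$, the on-time words
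indexed by the labels of $\bs'$, and the late words indexed by the labels of
$\bs_{b-1}$. The relay uses its earlier estimates for $\bt_b$ and $\bs_{b-1}$.

The destination decodes all blocks jointly. It looks for the unique
$(\bs_1',\dots,\bs_B')$ with
\[
 \Big(\bs_b',\,\bw_b,\,\big(\ba_{j,b}(\ell_j(\bs'_{b-\tau_j}))\big)_{j\in\J},\,
 \by_b\Big)\in\typ,\qquad b=0,\dots,B+1 .
\]

\subsubsection{Error probability analysis}
We analyze the system in which the relay enters each block $b$ with the true
$(\bs_{b-1},\bt_b)$. It agrees with the actual system up to the first error of
the relay. So it suffices to show that in this system both decoders succeed with
probability tending to one.

Given all source and side information blocks, the transmitted words have
independent letters with the prescribed laws. For a sum layer this is due to the
dithers. The true variables of each channel block are therefore i.i.d.\ with the
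joint law defined above, and the true candidates pass all the tests with
probability tending to one.

Moreover, if $\bl'$ differs from the true label sequence $\bl$, then
$\ba_{j,b}(\bl')$ has i.i.d.\ letters of law $p(a_j)$ and is independent of the
transmitted words. This is clear for an ordinary layer. For a sum layer,
$\ba_{j,b}(\bl')-\ba_{j,b}(\bl)=\mathsf M(\bl'-\bl)$ is uniform, and the dithers
make the two transmitted words independent of $\mathsf M$.

From now on we condition on the sources, the side information, the transmitted
words and the outputs. For any fixed candidate, the words whose labels are wrong
are then independent across layers and blocks, and have their original laws.

We use one counting bound. Let $O$ be a tuple of the single-letter variables, let
$\mathbf o$ be a fixed sequence, and let $\mathbf A_E'$ have i.i.d.\ letters of
law $p(a_E)$. At most $2^{n(H(S,A_E|O)+\delta)}$ pairs $(\bs',\ba_E')$ are
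jointly typical with $\mathbf o$, and each typical $\ba_E'$ has probability at
most $2^{-n(H(A_E)-\delta)}$. Here $\delta\to0$ as $\epsilon\to0$. Thus
\begin{equation}\label{eq:count}
 \sum_{\bs'}\Pr\big((\bs',\mathbf A_E',\mathbf o)\in\typ\big)
 \le2^{-n(H(A_E)-H(S,A_E|O)-2\delta)} .
\end{equation}

\emph{Errors at the relay.} For a candidate $(\bt',\bs')$, let
$E\subseteq\J_-\cup\J_0$ be the set of layers whose label sequences are wrong.
Suppose first that the left-hand side of \eqref{eq:R} is zero for $E$. Then $T$
is a function of $(L_{\J_-\setminus E},W_3)$, and $S$ is a function of
$(T,L_{\J_0\setminus E},W_3)$. So a typical candidate with this $E$ is the true
one.

Otherwise, there are at most $2^{n(H(T|L_{\J_-\setminus E},W_3)+\delta)}$ choices
of $\bt'$. For each of them, apply \eqref{eq:count} with
$O=(T,L_{\J_0\setminus E},W_3,A_{E^c},Y_3)$. Since $A_E$ is independent of
$(S,W_3,A_{E^c})$,
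\[
 H(A_E)-H(S,A_E|O)=I(S,A_E;Y_3|T,L_{\J_0\setminus E},W_3,A_{E^c})
 -H(S|T,L_{\J_0\setminus E},W_3).
\]
By \eqref{eq:R}, the probability that a wrong candidate passes in some block is
at most $(B+1)2^{|\J|}2^{-n(\gamma-3\delta)}$.

\emph{Errors at the destination.} For a candidate $(\bs_1',\dots,\bs'_B)$ put
\[
 F_b=\{j:\ell_j(\bs_b')\ne\ell_j(\bs_b)\},\qquad E_b=\{j:j\in F_{b-\tau_j}\},
\]
with $F_b=\emptyset$ for the dummy blocks. So $F_b$ lists the wrong labels of
source block $b$, and $E_b$ lists the wrong words in channel block $b$. A typical
candidate can differ from the truth only if
\begin{equation}\label{eq:nontrivial}
 H(S|L_{F_b^c},W)>0\quad\text{for some }b .
\end{equation}

Fix a pattern $(F_b)$ that satisfies \eqref{eq:nontrivial}. The probability that
a candidate with this pattern passes is a product over the channel blocks, and
the $b$-th factor depends on the candidate only through $\bs_b'$. Apply
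\eqref{eq:count} in each block, with $O=(L_{F_b^c},W,A_{E_b^c},Y)$. The expected
number of such candidates that pass is at most
\begin{equation}\label{eq:product}
 \prod_{b=0}^{B+1}2^{-n(g(F_b,E_b)-2\delta)},\qquad
 g(F,E)=H(A_E)-H(S,A_E|L_{F^c},W,A_{E^c},Y).
\end{equation}

We claim that $\sum_bg(F_b,E_b)\ge\gamma$. To prove this we reduce the
time-varying pattern to constant ones by submodularity, as is done for cuts in
\cite{ADT}; see also \cite{YA}. Since the labels are functions of $S$,
\[
 g(F,E)=\sum_{j\in E}H(A_j)+H(L_{F^c},A_{E^c}|W,Y)-H(S,A_\J|W,Y).
\]
View $(F,E)$ as a subset of two disjoint copies of $\J$. The three terms are
modular, submodular and constant, respectively, so $g$ is submodular.

As long as two of the $B+2$ sets $(F_b,E_b)$ are not nested, replace them by
their union and their intersection. This step does not increase the sum of the
values of $g$, and it preserves the number of sets that contain any given
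element. It strictly increases the sum of the squared sizes of the sets, so the
process ends with a chain.

Let $n_j$ be the number of the $F_b$ that contain $j$. Then $j$ also lies in
exactly $n_j$ of the sets $E_0,\dots,E_{B+1}$. The $l$-th largest set of the
chain is therefore $(K_l,K_l)$, where $K_l=\{j:n_j\ge l\}$. Hence
\[
 \sum_{b=0}^{B+1}g(F_b,E_b)\ge\sum_{l=1}^{B+2}g(K_l,K_l).
\]
Now $g(K,K)=I(S,A_K;Y|L_{K^c},W,A_{K^c})-H(S|L_{K^c},W)$. This is nonnegative
when the entropy is zero, and is at least $\gamma$ otherwise, by \eqref{eq:D}.
The set $K_1$ contains every $F_b$, so \eqref{eq:nontrivial} gives
$H(S|L_{K_1^c},W)>0$. The claim follows.

Summing \eqref{eq:product} over the patterns, a wrong candidate passes with
probability at most $2^{B|\J|}2^{-n(\gamma-2(B+2)\delta)}$. For fixed $B$ and
small enough $\epsilon$, all the error probabilities vanish as $n\to\infty$. Some
realization of the codebooks and dummy blocks does at least as well as the
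average. The rate is $(B+2)/B$, and letting $B$ grow slowly completes the proof.
\end{proof}

Many of the inequalities are redundant. The right-hand side of \eqref{eq:D}
equals $H(Y|L_{E^c},W,A_{E^c})-H(Y|S,W,A_\J)$. So if $j\in E$ and $L_j$ is a
function of $L_{E^c}$, the inequality for $E\setminus\{j\}$ implies the one for
$E$. It is therefore enough to check \eqref{eq:D} for sets $E$ with no such $j$,
which we call \emph{reduced}.

\begin{proposition}\label{prop:contain}
The conditions of each of \cite[Thm.~1]{MDG12}, \cite[Thm.~2]{MDG12} and
\cite[Thm.~3]{MDG14} imply the conditions of Thm.~\ref{thm:main}, with layers for
which the resulting codes are DF.
\end{proposition}

\begin{proof}
Any conditional law can be realized by a function of the conditioning variables
and an independent finite seed. We denote the seed of $X_i$ by $\Xi_i$ and use
only ordinary layers. In both cases below, $X$ is a function of $(S,A_\J)$. So
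$(S,A_E)$ can be replaced by $X$ in the mutual informations of \eqref{eq:R} and
\eqref{eq:D}. Also, a seed affects the outputs only through its own input.

\emph{Empty preview.} Consider a law
$p(v_1)p(x_1|s_1,v_1)p(v_2)p(x_2|s_2,v_2)p(x_3|v_1,v_2)$. For $i=1,2$, take an
on-time layer with letter $\Xi_i$ and a late layer with letter $V_i$, both with
label $S_i$. Add a late layer with letter $\Xi_3$ and label $S$. In \eqref{eq:R},
$E$ consists of one or both on-time layers. In \eqref{eq:D}, a reduced set with a
positive left-hand side is either $\J$, or $\J$ without the two layers labeled
$S_{\bar\imath}$. The conditions become, for $i=1,2$,
\begin{align*}
 H(S_i|S_{\bar\imath},W_3)&<I(X_i;Y_3|S_{\bar\imath},V_i,X_{\bar\imath},X_3,W_3),&
 H(S|W_3)&<I(X_1,X_2;Y_3|V_1,V_2,X_3,W_3),\\
 H(S_i|S_{\bar\imath},W)&<I(X_i,X_3;Y|S_{\bar\imath},V_{\bar\imath},X_{\bar\imath},W),&
 H(S|W)&<I(X;Y|W).
\end{align*}
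All of them are among the conditions of \cite[Thm.~3]{MDG14}. The conditions of
\cite[Thm.~1]{MDG12} have the same first row. In the second row their right-hand
sides are
\[
 I(X_i,X_3;Y|S_i,V_{\bar\imath},X_{\bar\imath})
 =I(X_i,X_3;Y|S,V_{\bar\imath},X_{\bar\imath},W)
 \quad\text{and}\quad I(X;Y|S)=I(X;Y|S,W).
\]
These are no larger than ours, since conditioning reduces the entropy of $Y$.

\emph{Complete preview.} Consider a law $p(x_1|s_1)p(x_2|s_2)p(x_3|s_1,s_2)$. For
$i=1,2$, take an early layer with letter $\Xi_i$ and label $S_i$, so that $T=S$.
Add a late layer with letter $\Xi_3$ and label $S$. The conditions become
\begin{align*}
 H(S_i|S_{\bar\imath},W_3)&<I(X_i;Y_3|S_i,X_{\bar\imath},X_3),&
 H(S|W_3)&<I(X_1,X_2;Y_3|S,X_3),\\
 H(S_i|S_{\bar\imath},W)&<I(X_i,X_3;Y|S_{\bar\imath},X_{\bar\imath},W),&
 H(S|W)&<I(X;Y|W),
\end{align*}
which are those of \cite[Thm.~2]{MDG12}.

In both cases the relay input is a function of its estimates of whole source
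blocks, so the codes are DF.
\end{proof}

\section{The Gain over Decode-and-Forward}\label{sec:gain}

We begin with the gated MARC \eqref{eq:gated}, now with noise and side
information. Let $C_3=r-H(\Psi_3)$ and $C=r-H(\Psi)$.

\begin{theorem}\label{thm:gated}
Let $S_1,S_2\in\F_2^{km}$ and $Z=S_1+S_2$, where $S_1$ is uniform and independent
of $(Z,W_3,W)$. If
\begin{equation}\label{eq:exact}
 H(Z|W_3)<kC_3\quad\text{and}\quad H(Z|W)<k(C+C_R),
\end{equation}
then the conditions of Thm.~\ref{thm:main} hold for the $k$-fold gated channel,
so the rate $k$ is achievable for the gated MABRC. Conversely, if the rate $k$ is
achievable for the gated MABRC, then \eqref{eq:exact} holds with $\le$ in place
of $<$.
\end{theorem}

\begin{proof}
We have $H(S|W_3)=km+H(Z|W_3)$ and $H(S|W)=km+H(Z|W)$. For every input law,
$I(X_1,X_2;Y_3|X_3)\le m+C_3$ and $I(X;Y)\le m+C+C_R$. The converse follows from
\eqref{eq:cut}.

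For the direct part, take four layers on the $k$-fold channel.
\begin{itemize}
\item Layer $0$ is an early sum layer with label $Z$ and letter
$A_0=D_1+D_2\in\F_2^{kr}$. Thus $T=Z$.
\item Layer $1$ is an on-time ordinary layer with label $S_1$ and letter $A_1$,
uniform on $\F_2^{kr}$.
\item Layer $2$ is a late ordinary layer with label $S$. Its letter $A_2$ is a
capacity-achieving input for $k$ uses of the relay-destination link.
\item Layer $3$ is a late ordinary layer with a constant label. Its letter is
$Q\in\{0,1\}$, with $\Pr(Q=1)=\eta>0$.
\end{itemize}
The gate inputs are $S_1$, $S_2$ and $T$, so the gate outputs $S_1$. The relay
sends $X_R=A_2$. The adder inputs are $(D_1,D_2)$ if $Q=0$, and $(A_1,0)$ if
$Q=1$. Their sum is therefore $A_Q$.

A reduced set does not contain layer $3$. In \eqref{eq:D} the left-hand side is
zero unless $E$ contains layer $2$ and at least one of the layers $0$ and $1$.
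The inequalities that remain are the following.
\[
\begin{array}{c|c|c|c}
 &E&\text{left-hand side}&\text{right-hand side}\\\hline
 \eqref{eq:R}&\{0\}&H(Z|W_3)&(1-\eta)kC_3\\
 &\{1\}&km&km+\eta kC_3\\
 &\{0,1\}&km+H(Z|W_3)&km+kC_3\\\hline
 \eqref{eq:D}&\{0,2\}&H(Z|W)&k\big((1-\eta)C+C_R\big)\\
 &\{1,2\}&km&km+k(\eta C+C_R)\\
 &\{0,1,2\}&km+H(Z|W)&km+k(C+C_R)
\end{array}
\]
By \eqref{eq:exact}, $C_3>0$ and $C+C_R>0$, and all six inequalities are strict
for small $\eta>0$.
\end{proof}

\begin{theorem}\label{thm:log}
\emph{(a)} For every $m\ge1$ there are a deterministic MARC with $Y=Y_3$ and
$M=2^{3m+2}$, a source pair without side information, and an integer $k$, such
that the conditions of Thm.~\ref{thm:main} hold for the $k$-fold channel, while
$\kDF\ge km/5$. In particular,
\[
 \kDF\ge\frac{\log M-2}{15}\,\kappa^*,\qquad 0<\kappa^*<\infty .
\]
\emph{(b)} For every DM MABRC, and all sources and side information,
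\[
 \kDF\le64\,(3+\ln M)\,\kappa^* .
\]
\end{theorem}

Part (b) rests on a bound on what two inputs can gain by acting together.

\begin{lemma}\label{lem:coop}
Let $p(y|u_1,u_2)$ be a channel with at most $M$ input pairs, and let
$\Lambda=16(3+\ln M)$. Let $c_i$ be the largest capacity from input $i$ to the
output when the other input is held at a fixed letter. Then
$I(U_1,U_2;Y)\le\Lambda\max\{c_1,c_2\}$ for every joint input law.
\end{lemma}

\begin{proof}
We work in nats and compare divergence with the Hellinger distance
$d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, in the manner of \cite{BM}. By Jensen's
inequality, $D(P\|P')\ge-2\ln\sum\sqrt{PP'}\ge d^2(P,P')$.

In the other direction, for $t\ge0$,
\[
 2t^2\ln t-t^2+1\le\big(3+2\max\{\ln t,0\}\big)(t-1)^2 .
\]
For $t\le1$, the bound $\ln t\le t-1$ shows that the left-hand side is at most
$(2t+1)(t-1)^2$. For $t\ge1$, write $2t^2\ln t=2(t-1)^2\ln t+2(2t-1)\ln t$ and
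apply the same bound to the last term. Putting $t^2=P(y)/P'(y)$ and averaging
under $P'$, we obtain
\[
 D(P\|P')\le(3+\ln M)\,d^2(P,P')\qquad\text{whenever }P\le MP'.
\]

Let $P_u$ be the output law for the input pair $u$, and let $c=\max\{c_1,c_2\}$.
Suppose that $u$ and $u'$ differ in one coordinate. Using them with equal
probabilities, and writing $\hat P=(P_u+P_{u'})/2$, we get
\[
 c\ge\tfrac12D(P_u\|\hat P)+\tfrac12D(P_{u'}\|\hat P)
 \ge\tfrac12d^2(P_u,\hat P)+\tfrac12d^2(P_{u'},\hat P)
 \ge\tfrac14d^2(P_u,P_{u'}).
\]
Any two input pairs are joined by two such steps, so $d^2(P_u,P_{u'})\le16c$ for
all $u,u'$. Let $\bar P$ be the uniform average of all the $P_u$. Then
$P_u\le M\bar P$, and $d^2(P_u,\bar P)\le16c$ by convexity. Hence
$I(U_1,U_2;Y)\le\max_uD(P_u\|\bar P)\le\Lambda c$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:log}]
(a) Take the noiseless gated MARC with $r=1$, and the sources \eqref{eq:source}.
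Here $C_3=C=1$, $C_R=0$ and $H(Z)<k$, so Thm.~\ref{thm:gated} applies and
$\kappa^*\le k$. The bound on $\kDF$ is \eqref{eq:DFex}, and $\kappa^*>0$ follows
from \eqref{eq:cut}.

(b) Let $\kappa$ be achievable. Let $a_i$ be the largest capacity from $X_i$ to
$Y_3$ with $(X_{\bar\imath},X_3)$ held fixed. Let $b_i$ be the largest capacity
from $(X_i,X_3)$ to $Y$ with $X_{\bar\imath}$ held fixed. We apply
Lemma~\ref{lem:coop} to the channel to the relay for each fixed $x_3$, and to the
channel to the destination with $U_1=(X_1,X_3)$ and $U_2=X_2$. With
\eqref{eq:cut}, this gives
\begin{align*}
 H(S_i|S_{\bar\imath},W_3)&\le\kappa a_i,&H(S|W_3)&\le\kappa\Lambda\max\{a_1,a_2\},\\
 H(S_i|S_{\bar\imath},W)&\le\kappa b_i,&H(S|W)&\le\kappa\Lambda\max\{b_1,b_2\}.
\end{align*}
So $(\kappa\Lambda a_1,\kappa\Lambda a_2)$ lies in the SW region \cite{SW} for
the side information $W_3$, and $(\kappa\Lambda b_1,\kappa\Lambda b_2)$ lies in
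the SW region for $W$.

Fix $\kappa'>\kappa''>\kappa$, and use four slots of $\kappa'\Lambda n$ channel
uses each. In slot $i\in\{1,2\}$, transmitter $i$ sends the relay a bin index of
$S_i^n$ of rate $\kappa''\Lambda a_i$, while the other inputs are held fixed. The
relay then decodes both sources. In slot $2+i$, transmitter $i$ and the relay
together send the destination a bin index of $S_i^n$ of rate
$\kappa''\Lambda b_i$.

If $a_i=0$, nothing needs to be sent in slot $i$. In that case $S_i$ is a
function of $(S_{\bar\imath},W_3)$, and either the other index has a rate above
$H(S|W_3)$, or $H(S|W_3)=0$. The same reasoning applies if $b_i=0$. These codes
are DF and have rate $4\Lambda\kappa'$, which proves (b).
\end{proof}

\begin{theorem}\label{thm:two}
Let the sources be independent, with no side information.

\emph{(a)} For every $m\ge1$ there are a deterministic MARC with $Y=Y_3$ and such
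a source pair for which the conditions of Thm.~\ref{thm:main} hold, while all
message forwarding codes need a rate of at least $2m/(m+4)$.

\emph{(b)} For every DM MABRC, $\kDF\le2\kappa^*$.

Hence the supremum of $\kDF/\kappa^*$, over all such sources and all DM MABRCs
with $0<\kappa^*<\infty$, equals $2$.
\end{theorem}

\begin{proof}
(a) Take the noiseless gated MARC with $r=m+1$, and let $S_1,S_2$ be independent
and uniform on $\F_2^m$. Then $S_1$ is independent of $Z$, and $H(Z)=m<r$. So
Thm.~\ref{thm:gated} applies with $k=1$. For message forwarding codes,
Proposition~\ref{prop:DF} gives $2m\le\kappa(m+4)$.

(b) Let $\kappa$ be achievable. By \eqref{eq:cut}, some input law satisfies
\[
 H(S_1)\le\kappa\min\{I(X_1;Y_3|X_2,X_3),\;I(X_1,X_3;Y|X_2)\}.
\]
Let transmitter 2 repeat a fixed word whose composition is close to $p(x_2)$.
What remains is a relay channel with one transmitter. On it, the block Markov
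scheme of \cite[Thm.~1]{CEG} delivers messages to both the relay and the
destination at any rate below this minimum. In that scheme the relay input is a
function of the previously decoded message. Taking the messages to be compressed
blocks of $S_1^n$, we obtain DF codes that deliver $S_1^n$ to both receivers at
any rate above $\kappa$. Sending $S_2^n$ afterwards in the same way gives
$\kDF\le2\kappa$.

The last claim follows because DF codes are message forwarding.
\end{proof}

\section{Discussion}\label{sec:disc}

\begin{remark}
The improvement in Proposition~\ref{prop:contain} is strict, and it survives
passing to blocks. Applying the conditions of \cite{MDG12,MDG14} to blocks of
source letters and of channel uses still produces DF codes. On the $k$-fold
channel of Thm.~\ref{thm:log}(a), they therefore need at least $m/5$ uses per
source letter at every block length, whereas Thm.~\ref{thm:main} needs one. The
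same bound holds for any other combination of CPM, binning and superposition,
with any decoder at the destination, as long as the relay obeys
Definition~\ref{def:DF}.
\end{remark}

\begin{remark}
Compress-and-forward with independent inputs does not close the gap either. On
the noiseless gated MARC, if the three inputs are independent given a
time-sharing variable $Q$, then Lemma~\ref{lem:gate} gives $I(X;Y|Q)\le r+3$. So
any condition that requires $H(S)\le\kappa I(X;Y|Q)$ for such inputs is also
subject to \eqref{eq:DFbound}.
\end{remark}

\begin{remark}
The two examples rely on different features of the scheme. The unbounded gain of
Thm.~\ref{thm:log}(a) needs only a partial preview, and it is not a gain over all
message forwarding codes. Indeed, the transmitters could send the first two
coordinates of their letters separately, which gives the rate $4\nu=4k/3$. In
Thm.~\ref{thm:two}(a) the sum layer is essential, since the bound there covers
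every relay that decodes separate functions of the two sources.
\end{remark}

\begin{remark}
The upper bounds of Thms.~\ref{thm:log}(b) and~\ref{thm:two}(b) use the
requirement that the relay reconstruct the sources, and we do not claim them for
general MARCs. Thm.~\ref{thm:log} determines the order of the largest gain, but
not its leading constant, and the source alphabets in part (a) grow with $M$.
Finally, we do not claim that the conditions of Thm.~\ref{thm:main} are necessary
in general.
\end{remark}

\section{Conclusions}\label{sec:conc}

We derived single-letter sufficient conditions for sending correlated sources
over DM MARCs and MABRCs, based on a relay that acts on a function of a source
block before decoding it. The schemes of \cite{MDG12,MDG14} correspond to the two
extreme choices of this function. Intermediate choices can outperform all DF
codes by an unbounded factor, even on physically degraded channels and even when
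the relay must reconstruct the sources. For the MABRC, the largest possible gain
over DF is of order $\log M$, and its supremum is $2$ for independent sources
without side information. The new scheme attains the former order and approaches
the latter value.

\end{document}
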